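\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Covariates Are Least Favorable:\\
The exact distribution-free gain of semi-supervised regression over least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much prediction error a semi-supervised learner can be guaranteed to save, relative to ordinary least squares (OLS), when the linear model is correct and the distribution of the covariates is arbitrary. The dimension $p$ is proportional to the number $n$ of labeled observations, and the number of unlabeled observations grows faster than $n$, however slowly. We construct a predictor that is given no information about the covariate distribution, the signal or the noise level. For every distribution under which OLS has finite risk, and for every coefficient vector, it improves on OLS by at least $1-o(1)$ times the optimal improvement under Gaussian covariates with known covariance. The $o(1)$ term is uniform in all the unknowns, and the bound is sharp at every signal-to-noise ratio. No independence, symmetry, concentration or fourth moment condition is placed on the coordinates of the covariates.

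The proof rests on a monotonicity formula for the spectrum of an arbitrary sample covariance matrix, for which the Marchenko--Pastur law is extremal. The same formula gives a sharp comparison with OLS and the null model together. For isotropic random coefficients, the relative excess risks of these two competitors over an explicit semi-supervised estimator have product asymptotically at least $1/(1-p/n)$.
\end{abstract}

\section{Introduction}
\subsection{Background and related work}

Unlabeled observations reveal the distribution of the covariates, and semi-supervised learning (SSL) tries to convert this knowledge into better predictions. In linear regression of fixed dimension, a first-order improvement over OLS requires a misspecified model \citep{CC18,Az22}. When the dimension is comparable to the sample size, there is room for improvement under a correct model too.

\citet{YR22}, following \citet{Ta14}, studied estimators in which the Gram matrix is replaced by its expectation. They proposed that such an estimator be judged against two competitors, OLS and the null model. For Gaussian covariates they found a \emph{Sandwich phenomenon}: the risk of the basic estimator always lies between those of the two competitors. In their simulations it could beat both under light tails, and lose to both under heavy tails. They also proposed an adaptive estimator, whose advantage over OLS was shown by simulation. Later, \citet{YR23} proved that some positive amount of mixing between OLS and a semi-supervised estimator is always beneficial, with a best amount that depends on the unknown parameters. These works lead to a basic question: \emph{how large an improvement can be guaranteed if nothing is assumed about the covariates?}

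For Gaussian covariates the answer is known. If the covariance is given, ridge regression on the standardized covariates is asymptotically minimax over spheres \citep{Di16}. If it is not given and there are no unlabeled data, the optimum among linearly equivariant estimators is James--Stein shrinkage, which gains less \citep{Ba73,Di13}. Exact ridge asymptotics extend to covariates with independent components or concentrated quadratic forms \citep{DW18,CM24}, but the formulas change when the concentration fails \citep{EK11}.

For arbitrary covariates, three kinds of results are available. First, OLS is inadmissible for $p\ge3$ once the covariance is known \citep{Be76,Br90}. Second, \citet{Mo22} showed that the Gaussian values of the OLS risk and of the ridge Bayes risk are asymptotically lower bounds for every distribution. Third, \citet{PWX24} characterized the minimax risk over an ellipsoid, within a constant factor, by a variational problem that depends on the distribution. These results do not determine the improvement over OLS, which is a difference between two risks of the same order. Both risks can increase when we leave the Gaussian model, and it is not clear which increases more.

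In this paper we show that the risk of OLS always increases at least as much. Gaussian covariates, which are the most favorable case for the risk, are therefore the least favorable case for the improvement. We also show that a single adaptive predictor secures the Gaussian improvement for all distributions at once.

\subsection{Notations, assumptions, and main idea}

The labeled data $(X,Y)\in\R^{n\times p}\times\R^n$ consist of i.i.d.\ pairs satisfying
\[
y=x^T\beta+\epsilon,\qquad x\sim P_x,\qquad \epsilon\sim N(0,\sigma^2)\ \text{independent of }x,\qquad \sigma>0.
\]
The unlabeled data $Z\in\R^{m\times p}$ and the test point $x_0$ are further independent draws from $P_x$. We write $m=\infty$ for the \emph{total information} scenario, in which $P_x$ is known. The risk of a predictor $\dot f$ is
\[
R(\dot f)=\E\big(\dot f(x_0)-x_0^T\beta\big)^2,
\]
where the expectation is over all the data. We write $R(\dot\beta)$ when $\dot f(x_0)=x_0^T\dot\beta$. Let $\Sigma=\E[xx^T]$. The OLS estimator $\hat\beta=(X^TX)^{-1}X^TY$ and the null model have risks
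\[
R(\hat\beta)=\sigma^2\,\E\tr\big(\Sigma(X^TX)^{-1}\big),\qquad R(0)=\beta^T\Sigma\beta=:\tau^2 .
\]
The only condition we put on $P_x$ is that these risks be finite.

\begin{Assump}\label{A1}
The matrix $\Sigma$ is finite, $X^TX$ is invertible with probability $1$, and $\E\tr (X^TX)^{-1}<\infty$.
\end{Assump}

All limits are taken along a sequence with
\begin{equation}\label{regime}
n\to\infty,\qquad p/n\to\gamma\in(0,1),\qquad m/n\to\infty .
\end{equation}
The distribution $P_x$ may change arbitrarily with $n$, and the quantities in Assumption~\ref{A1} need not stay bounded. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|z|_C^2=z^TCz$.

Let $t=\tau^2/\sigma^2$. For Gaussian covariates, $R(\hat\beta)=\sigma^2p/(n-p-1)\to\sigma^2\gamma/(1-\gamma)$. If moreover $\Sigma$, $\sigma$ and $\tau$ are known, the minimax risk over $\{\beta:\beta^T\Sigma\beta=\tau^2\}$ converges to $\sigma^2r(t)$, where
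\begin{equation}\label{rdef}
r(t)=\frac{\sqrt{\big(\gamma+(1-\gamma)t\big)^2+4\gamma^2t}-\gamma-(1-\gamma)t}{2\gamma}
\end{equation}
\citep[Corollaries 2 and 3]{Di16}. We call
\[
\Delta(t)=\frac{\gamma}{1-\gamma}-r(t)
\]
the \emph{Gaussian gain}. Our main result, Theorem~\ref{main}, provides an estimator $\beta^\star$ with
\begin{equation}\label{headline}
R(\beta^\star)\le R(\hat\beta)-\big(1-o(1)\big)\,\sigma^2\Delta(\tau^2/\sigma^2),
\end{equation}
uniformly over all $P_x$ satisfying Assumption~\ref{A1}, all $\beta$ and all $\sigma$. The function $\Delta$ cannot be increased at any point. When $m$ is finite, $\beta^\star$ is computed after adding $x_0$ to the unlabeled data, a device familiar from \citet{FW02}.

The main idea is to compare slopes. The improvement over OLS vanishes as $t\to\infty$, so it is the integral, from $t$ to $\infty$, of the derivative of the optimal risk. At a least favorable Gaussian prior, this derivative is the largest relative squared bias of a generalized ridge estimator. That bias is at least the mean of the squared eigenvalues of the shrinkage matrix. Finally, no sample covariance matrix can make this mean smaller than its Marchenko--Pastur value.

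In Section~\ref{spec} we prove the last claim by means of a monotonicity formula. Section~\ref{random} applies the formula to random coefficients and compares with both competitors. Section~\ref{const} treats an arbitrary constant $\beta$ when the signal-to-noise ratio is known. In Section~\ref{adapt} we remove the need to know $P_x$, $\tau$ and $\sigma$, and prove (\ref{headline}). Section~\ref{disc} discusses the scope of the results.

\section{Semi-supervised shrinkage with a known signal-to-noise ratio}

\subsection{Spectral analysis for a general distribution}\label{spec}

It is convenient to parametrize the Gaussian quantities by $d\in[0,1)$, the effective degrees of freedom per coordinate. Define
\[
\Phi(d)=\frac{\gamma d}{(1-d)(1-\gamma d)},\qquad W(d)=\frac{(1-d)^2}{1-\gamma d^2}.
\]
The function $\Phi$ increases strictly from $0$ to $\infty$, and $W$ decreases strictly from $1$ to $0$. They are related by
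\begin{equation}\label{ode}
\frac{\Phi(d)}{\Phi'(d)}=\frac{d(1-d)(1-\gamma d)}{1-\gamma d^2}=1-d-W(d).
\end{equation}
By (\ref{rdef}), $r=r(t)$ is the nonnegative root of
\begin{equation}\label{product}
\Big(\frac{\gamma}{1-\gamma}-r\Big)(t-r)=\frac{r^2}{1-\gamma}.
\end{equation}
Substituting $t=\Phi(d)$ gives
\begin{equation}\label{param}
r(t)=\frac{\gamma d}{1-\gamma d},\qquad -\Delta'(t)=W(d),\qquad t\Delta(t)=\frac{\gamma^2d}{(1-\gamma)(1-\gamma d)^2}.
\end{equation}
Hence $\Delta$ is positive, strictly convex and decreasing to $0$, with $\Delta'(0)=-1$. Also, $t\Delta(t)$ increases to $\gamma^2/(1-\gamma)^3$.

To treat finite and infinite $m$ together, we say that $v_1,v_2,\dots\in\R^p$ are \emph{sampled from a population of size $N$} in two cases. If $N<\infty$, they are drawn uniformly without replacement from a fixed list of $N$ vectors. If $N=\infty$, they are i.i.d. The next inequality needs no moment assumption. Its proof uses the standard leave-one-out and leave-two-out resolvent identities. The first of these is also the basis of the lower bounds of \citet{Mo22}.

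\begin{prop}\label{key}
Let $v_1,v_2,\dots$ be sampled from a population of size $N\ge n+2$, and let $A_k=(I+\sum_{i\le k}v_iv_i^T)^{-1}$. Then
\[
\Big(\E\tr(A_{n+1}-A_{n+1}^2)\Big)^2\le \E\tr A_n^2\cdot\left[\E\tr(I-A_{n+2})^2-\frac{\big(\E\tr(I-A_{n+2})\big)^2}{n+2}+\frac{(n+1)^2}{16(N-n)}\right].
\]
\end{prop}

\begin{proof}
Write $A=A_n$, $v=v_{n+1}$, $v'=v_{n+2}$, $u=v^TAv$ and $u'=v'^TAv'$. Define
\[
G=(n+1)\,\E\left[\frac{vv^T}{(1+u)^2}\,\Big|\,v_1,\dots,v_n\right].
\]
The Cauchy--Schwarz inequality, applied to the random matrices $A$ and $A^{1/2}GA^{1/2}$, gives
\begin{equation}\label{cs}
\big(\E\tr(AGA)\big)^2\le\E\tr A^2\cdot\E\tr(AGAG).
\end{equation}
By the Sherman--Morrison formula, $A_{n+1}v=Av/(1+u)$. Exchangeability then gives
\[
\E\tr(AGA)=(n+1)\,\E|A_{n+1}v|^2=\E\sum_{i\le n+1}v_i^TA_{n+1}^2v_i=\E\tr(A_{n+1}-A_{n+1}^2).
\]

The quantity $\tr(AGAG)/(n+1)^2$ is an average over two conditionally independent copies of $v$. When $N<\infty$, these are the same item of the list with probability $1/(N-n)$, and the term being averaged is then $u^2/(1+u)^4\le1/16$. Otherwise they are distributed as $(v,v')$. Thus
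\[
\E\tr(AGAG)\le(n+1)^2\,\E\frac{(v^TAv')^2}{(1+u)^2(1+u')^2}+\frac{(n+1)^2}{16(N-n)}.
\]
Let $H_{ij}=v_i^TA_{n+2}v_j$ for $i,j\le n+2$. By the Woodbury formula,
\[
H_{n+1,n+2}=\frac{v^TAv'}{(1+u)(1+u')-(v^TAv')^2}.
\]
The denominator is positive and at most $(1+u)(1+u')$. So the first term in the previous bound is at most
\[
(n+1)^2\,\E H_{n+1,n+2}^2\le\E\sum_{i\ne j}H_{ij}^2=\E\tr H^2-\E\sum_iH_{ii}^2\le\E\tr H^2-\frac{(\E\tr H)^2}{n+2}.
\]
The matrices $H$ and $I-A_{n+2}$ have the same nonzero eigenvalues. Substituting in (\ref{cs}) completes the proof.
\end{proof}

In the limit, Proposition~\ref{key} becomes a differential inequality that can be integrated exactly.

\begin{Thm}\label{mono}
For each $n$, let $v_1,v_2,\dots\in\R^p$ be sampled from a population of size $N$, where $p/n\to\gamma\in(0,1)$ and $N/n\to\infty$. Let $\mu_n$ be the expected empirical distribution of the eigenvalues of $S_v=\sum_{i\le n}v_iv_i^T$.
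\begin{enumerate}
\item[(a)] Suppose that $\mu_n$ converges weakly to a probability measure $\mu\ne\delta_0$ on $[0,\infty)$. For $\lambda>0$ put
\[
d(\lambda)=\int\frac{s}{s+\lambda}\,\mu(ds),\qquad w(\lambda)=\int\Big(\frac{\lambda}{s+\lambda}\Big)^2\mu(ds).
\]
Then $w(\lambda)\ge W(d(\lambda))$, and the function $\lambda\mapsto\lambda\,\Phi(d(\lambda))$ is nondecreasing.
\item[(b)] If $\E|v_1|^2\to t<\infty$, then
\[
\liminf_{n\to\infty}\frac1p\,\E\tr(I+S_v)^{-2}\ge-\Delta'(t).
\]
\end{enumerate}
\end{Thm}

\begin{proof}
(a) Fix $\lambda$, and write $d=d(\lambda)\in(0,1)$ and $w=w(\lambda)$. Apply Proposition~\ref{key} to the vectors $v_i/\sqrt\lambda$. By eigenvalue interlacing, adding one vector changes each of $\tr A_k$ and $\tr A_k^2$ by at most $1$. Therefore $\E\tr A_k/p\to1-d$ and $\E\tr A_k^2/p\to w$ for $k=n,n+1,n+2$. Dividing the inequality by $p^2$ and passing to the limit, we obtain
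\[
(1-d-w)^2\le w\,(2d-1+w-\gamma d^2).
\]
This rearranges to $(1-d)^2\le w(1-\gamma d^2)$, which is the first claim. Together with (\ref{ode}), it gives
\[
-\lambda d'(\lambda)=\int\frac{\lambda s}{(s+\lambda)^2}\,\mu(ds)=1-d-w\le1-d-W(d)=\frac{\Phi(d)}{\Phi'(d)}.
\]
Hence the derivative of $\lambda\Phi(d(\lambda))$ is nonnegative.

(b) The mean of $\mu_n$ is $n\,\E|v_1|^2/p\to t/\gamma$, so the sequence is tight. Pass to a subsequence that attains the lower limit and along which $\mu_n\to\mu$. Then $\int s\,\mu(ds)\le t/\gamma$. If $\mu=\delta_0$, the lower limit equals $1$ and we are done. Otherwise, part (a) gives
\[
\Phi(d(1))\le\lim_{\lambda\to\infty}\lambda\Phi(d(\lambda))=\gamma\int s\,\mu(ds)\le t .
\]
By (\ref{param}), the lower limit is $w(1)\ge W(d(1))\ge W(\Phi^{-1}(t))=-\Delta'(t)$.
\end{proof}

The equation $\lambda\Phi(d(\lambda))=\text{const}$ is the Marchenko--Pastur equation, so isotropic Gaussian vectors give equality throughout. For a general distribution, the formula can be used in two directions. Comparison with $\lambda=\infty$ bounds the trace of the resolvent from below, and recovers the limiting form of the bound of \citet{Mo22}. Comparison with $\lambda=0$ bounds it from above, in terms of the risk of OLS. We use the second direction next.

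\subsection{Random coefficients}\label{random}

Assume total information. Let $\beta$ be random and independent of the covariates and the noise, with $\E[\beta\beta^T]=\tau^2\Sigma^{-1}/p$. This is the random-$\beta$ scenario of \citet{YR22} for standardized covariates. In this subsection the risks are averaged over $\beta$, so that $R(0)=\tau^2$. Consider the ridge estimator whose penalty is supplied by the unlabeled data:
\[
\beta^R=\Big(X^TX+\frac{p\sigma^2}{\tau^2}\,\Sigma\Big)^{-1}X^TY .
\]

\begin{Thm}\label{both}
Fix $\sigma,\tau>0$. For every sequence of distributions $P_x$ that satisfy Assumption~\ref{A1} and along which $R(\hat\beta)$ is bounded,
\[
\liminf_{n\to\infty}\left(\frac{R(\hat\beta)}{R(\beta^R)}-1\right)\left(\frac{R(0)}{R(\beta^R)}-1\right)\ge\frac1{1-\gamma}.
\]
Equality holds for Gaussian covariates.
\end{Thm}

\begin{proof}
Let $v_i=\sqrt{t/p}\;\Sigma^{-1/2}x_i$. Adding the squared bias and the variance gives
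\[
R(\beta^R)=\frac{\tau^2}{p}\,\E\tr(I+S_v)^{-1},\qquad R(\hat\beta)=\frac{\tau^2}{p}\,\E\tr S_v^{-1}.
\]
As before, $\mu_n$ is tight. Pass to a subsequence that attains the lower limit, and along which $\mu_n\to\mu$ and $R(\hat\beta)\to\tau^2L$. By lower semicontinuity, $L_0:=\int s^{-1}\mu(ds)\le L<\infty$. In particular $\mu(\{0\})=0$, and as $\lambda\to0$ we have $d(\lambda)\to1$ and $(1-d(\lambda))/\lambda\to L_0$. With $d=d(1)$, Theorem~\ref{mono}(a) yields
\[
\Phi(d)\ge\frac{\gamma}{(1-\gamma)L_0}\ge\frac{\gamma}{(1-\gamma)L},
\qquad\text{and hence}\qquad
\frac{L}{1-d}-1\ge\frac{1-d}{(1-\gamma)d}.
\]
Since $R(\beta^R)\to\tau^2(1-d)$, the two factors in the theorem converge to $L/(1-d)-1$ and $d/(1-d)$. This proves the inequality. For Gaussian covariates, $R(\beta^R)\to\sigma^2r(t)$ \citep[Corollary 2]{Di16}, and equality follows from (\ref{product}).
\end{proof}

The best constant multiple of $\hat\beta$ makes the product in Theorem~\ref{both} exactly $1$. The unlabeled data therefore raise it by a factor of at least $1/(1-\gamma)$, whatever the tails of $P_x$. At the center of the Sandwich, where $R(\hat\beta)=R(0)$, the theorem gives
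\[
R(\beta^R)\le\left(\frac{\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}+o(1)\right)R(0).
\]
For $\gamma=0.8$, this is $31\%$ of the risk of either competitor, compared with $50\%$ for scalar shrinkage.

\subsection{Constant coefficients}\label{const}

For a general $P_x$, the bias of $\beta^R$ depends on the direction of $\beta$. To protect against every direction, we choose the penalty by a least favorable Gaussian prior, as in \citet{Pi80} and \citet{PWX24}. We also cap the gain that may be collected from any single direction, because a gain concentrated in one or two directions cannot be retained when the signal strength is unknown. A similar concern guides the heteroscedastic shrinkage rule of \citet{Tan15}.

We call $x_1,\dots,x_n$ a \emph{standardized design} if they are sampled from a population of size $N$, $\E[x_1x_1^T]=I$, and $S=X^TX$ is invertible with probability $1$. Let $V=S^{-1}$ and $\theta=p^{-1/2}$. For $z>0$, put
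\[
\phi(z)=\min(1,\theta/z),\qquad h(z)=\big(2\phi(z)-\phi(z)^2\big)z=
\begin{cases}z,&z\le\theta,\\ 2\theta-\theta^2/z,&z>\theta.\end{cases}
\]
The function $h$ is bounded and continuously differentiable, with $h'=\phi^2$. For a deterministic matrix $\Omega\succeq0$, define the random matrices
\begin{equation}\label{MDK}
M=V(V+\Omega)^{-1}=(I+\Omega S)^{-1},\qquad D=MV=V(V+\Omega)^{-1}V,\qquad K=\phi(D)M .
\end{equation}
Under the prior $\beta\sim N(0,\sigma^2\Omega)$, the Bayes estimator is $\hat\beta-M\hat\beta$, and $\sigma^2D$ is the reduction in the error matrix relative to OLS. The matrix $K$ is a capped version of $M$. For $\nu\in(0,1]$, consider the problem
\begin{equation}\label{cdef}
c(\nu)=\min_{\Omega\succeq0}\big\{\E\tr h(D)+\nu\tr\Omega\big\}.
\end{equation}
The first term is nonnegative and continuous in $\Omega$, so a minimizer exists. We fix one, denote it by $\Omega_\nu$, and denote the corresponding $K$ by $K_\nu$. Problem (\ref{cdef}) involves no labels.

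\begin{prop}\label{kkt}
For every standardized design and every $\nu\in(0,1]$,
\[
0\preceq K_\nu V\preceq\theta I,\qquad \E[K_\nu^TK_\nu]\preceq\nu I,\qquad \E\big[2\tr(K_\nu V)-\tr(K_\nu VK_\nu^T)\big]=c(\nu).
\]
\end{prop}

\begin{proof}
The first claim holds because $KV=\phi(D)D$. With $B=X\Omega^{1/2}$, we have $M=I-\Omega^{1/2}(I+B^TB)^{-1}B^TX$ and $\|(I+B^TB)^{-1}B^T\|\le1/2$. Therefore
\begin{equation}\label{Mnorm}
\|M\|^2\le2+\tr\Omega\cdot\tr S,\qquad\text{where }\E\tr S=np.
\end{equation}
The derivative of $D$ with respect to $\Omega$, in a feasible direction $U$, is $-MUM^T$. So the derivative of $\tr h(D)$ is $-\tr(\phi(D)^2MUM^T)=-\tr(UK^TK)$. By (\ref{Mnorm}), we may differentiate under the expectation. Optimality of $\Omega_\nu$ in the directions $U\succeq0$ and $U=\pm\Omega_\nu$ now gives
\[
\E[K_\nu^TK_\nu]\preceq\nu I,\qquad \E\tr(K_\nu\Omega_\nu K_\nu^T)=\nu\tr\Omega_\nu .
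\]
Finally, $K(V+\Omega)K^T=\phi(D)^2D$, so
\[
2\tr(KV)-\tr(KVK^T)=\tr h(D)+\tr(K\Omega K^T).
\]
Taking expectations at $\Omega=\Omega_\nu$ proves the last claim.
\end{proof}

The Gaussian counterpart of $c$ is
\[
c_*(\nu)=\min_{t\ge0}\{\Delta(t)+\nu t\},\qquad \nu\in(0,1].
\]
The minimum is attained at the unique $t_\nu$ with $-\Delta'(t_\nu)=\nu$. Since $c_*'(\nu)=t_\nu$ and $c_*(0+)=0$, we have $c_*(\nu)=\int_0^\nu t_s\,ds$. The following proposition carries out the comparison of slopes.

\begin{prop}\label{slope}
Let $p/n\to\gamma\in(0,1)$ and $N/n\to\infty$. There is a sequence $\eta_n\to0$ such that
\[
c(\nu)\ge c_*(\nu)-\eta_n
\]
for every standardized design and every $\nu\in(0,1]$.
\end{prop}

\begin{proof}
Both functions are nonnegative and nondecreasing, and $c_*$ extends continuously to $[0,1]$ with $c_*(0)=0$. It is therefore enough to fix $\nu$ and an arbitrary sequence of designs, and to show that $\liminf c(\nu)\ge c_*(\nu)$. We pass to a subsequence that attains the lower limit, and may assume that $c(\nu)$ is bounded along it.

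Fix $s\in(0,\nu]$, and let $M,D,K$ be the matrices (\ref{MDK}) at $\Omega_s$. Let $k$ be the number of eigenvalues of $D$ that exceed $\theta$. From (\ref{cdef}),
\begin{equation}\label{bounded}
\E k\le c(\nu)/\theta,\qquad \tr\Omega_s\le c(\nu)/s .
\end{equation}
Put $v_i=\Omega_s^{1/2}x_i$. The matrix $M$ has the same eigenvalues as $(I+S_v)^{-1}$, and these lie in $(0,1]$. We wish to bound their squares in terms of $\|K\|_F^2$. Some care is needed, since $M$ is not symmetric and $K-M$ has rank $k$.

Let $\chi(z)=z^2$ for $0\le z\le1$ and $\chi(z)=1+2\log z$ for $z>1$. Then $y\mapsto\chi(e^y)$ is convex and increasing. For any such function, Weyl's majorant theorem \citep[Theorem II.3.6]{Bh97} states that
\[
\sum_j\chi(|\lambda_j(M)|)\le\sum_j\chi(\varsigma_j(M)),
\]
where $\lambda_j$ are the eigenvalues and $\varsigma_1\ge\varsigma_2\ge\cdots$ are the singular values. Because $K-M$ has rank $k$, we have $\varsigma_{j+k}(M)\le\varsigma_j(K)$. We bound the first $k$ terms on the right by $\chi(z)\le3\log n+z^2/n^3$, and the others by $\chi(z)\le z^2$. This gives
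\[
\tr(I+S_v)^{-2}\le\|K\|_F^2+3k\log n+p\|M\|^2/n^3 .
\]
Take expectations, and use Proposition~\ref{kkt}, (\ref{Mnorm}) and (\ref{bounded}):
\[
\frac1p\,\E\tr(I+S_v)^{-2}\le s+\frac{3c(\nu)\log n}{\sqrt p}+\frac{2+np\tr\Omega_s}{n^3}=s+o(1).
\]
Now $\E|v_1|^2=\tr\Omega_s$. By Theorem~\ref{mono}(b), every limit point $t$ of the bounded sequence $\tr\Omega_s$ satisfies $-\Delta'(t)\le s$. We conclude that
\[
\liminf_{n\to\infty}\tr\Omega_s\ge t_s\qquad\text{for every }s\in(0,\nu].
\]

The function $c$ is a minimum of affine functions, so it is concave. It also satisfies $c(s')\le c(s)+(s'-s)\tr\Omega_s$ for all $s,s'$, so $c'(s)=\tr\Omega_s$ for almost every $s$. Since $c\ge0$, Fatou's lemma gives
\[
\liminf_{n\to\infty}c(\nu)\ge\liminf_{n\to\infty}\int_0^\nu\tr\Omega_s\,ds\ge\int_0^\nu t_s\,ds=c_*(\nu).\qedhere
\]
\end{proof}

This settles the problem when $P_x$ and $t$ are known. Standardize so that $\Sigma=I$, take $N=\infty$, and choose $\nu=-\Delta'(t)$. For every $\beta$ with $|\beta|^2\le\sigma^2t$, Propositions~\ref{kkt} and~\ref{slope} give
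\begin{equation}\label{oracle}
R(\hat\beta)-R(\hat\beta-K_\nu\hat\beta)=\sigma^2c(\nu)-\E|K_\nu\beta|^2\ge\sigma^2\big(c(\nu)-\nu t\big)\ge\sigma^2\big(\Delta(t)-\eta_n\big).
\end{equation}
This estimator is linear in $Y$. Hence (\ref{oracle}), like Theorem~\ref{both}, needs only $\E[\epsilon|x]=0$ and $\E[\epsilon^2|x]=\sigma^2$.

\section{The adaptive semi-supervised estimator}\label{adapt}

\subsection{Combining shrinkage rules}

Plugging an estimate of $t$ into (\ref{oracle}) meets two difficulties. Under Assumption~\ref{A1} alone, the natural estimates of $\tau^2$ need not concentrate. Moreover, $\Delta(t)\to0$ as $t\to\infty$, so any additive price for adaptation would eventually exceed the gain. We therefore need a way of combining rules that loses only a small \emph{fraction} of the best gain.

We normalize each linear correction in the manner of \citet{JS61} and \citet{Be76}. We then average the corrections with weights modeled on the multiple shrinkage estimator of \citet{Ge86}. Given $p\times p$ matrices $B_1,\dots,B_J$ and a number $q\ge1$, define
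\begin{equation}\label{Psi}
\Psi(b)=\frac{\sum_j|B_jb|^{-2q-2}\,B_jb}{\sum_j|B_jb|^{-2q}} .
\end{equation}

\begin{prop}\label{agg}
Let $b\sim N(\beta,\sigma^2V)$ with a fixed $V\succ0$, and let $\hat\sigma^2\sim\sigma^2\chi^2_\ell/(\ell+2)$ be independent of $b$. Let $0\preceq C\preceq I$. Suppose that $\tr(B_jVC)=1$ and $\|B_jVC\|\le\rho$ for all $j$, where $(8q+4)\rho\le1$. Then
\[
\E|b-\beta|_C^2-\E|b-\hat\sigma^2\Psi(b)-\beta|_C^2\ \ge\ \frac{\ell}{\ell+2}\,\big(1-(8q+4)\rho\big)\,J^{-1/q}\,\max_j\frac{\sigma^4}{\E|B_jb|^2}.
\]
\end{prop}

\begin{proof}
Put
\[
\xi_j=|B_jb|^{-2},\qquad z_j=\xi_jB_jb,\qquad \pi_j=\frac{\xi_j^q}{\sum_k\xi_k^q},\qquad \bar\xi=\sum_j\pi_j\xi_j .
\]
Then $\Psi=\sum_j\pi_jz_j$ and $|z_j|^2=\xi_j$, so that $|\Psi|^2\le(\sum_j\pi_j|z_j|)^2\le\bar\xi$. Since $\nabla\log\xi_j=-2B_j^Tz_j$, the Jacobian matrix of $\Psi$ is
\[
\nabla\Psi=\sum_j\pi_j\xi_jB_j-2(q+1)\sum_j\pi_jz_jz_j^TB_j+2q\sum_{j,k}\pi_j\pi_kz_jz_k^TB_k .
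\]
By assumption, $|\tr(z_jz_k^TB_kVC)|\le\rho|z_j||z_k|$. It follows that
\[
\tr(\nabla\Psi\,VC)\ge\big(1-(4q+2)\rho\big)\bar\xi .
\]

Each $B_j$ has rank at least $1/\rho\ge12$. Hence $\E\xi_j<\infty$, and $\Psi$ is smooth outside finitely many subspaces of codimension at least $12$. Its Jacobian is bounded by a constant multiple of $\sum_j\xi_j$. Thus Stein's identity \citep{St81} applies, and gives $\E[\Psi^TC(b-\beta)]=\sigma^2\,\E\tr(\nabla\Psi\,VC)$. We also have $\sigma^2\E\hat\sigma^2=\E\hat\sigma^4=\sigma^4\ell/(\ell+2)$. The difference of the risks is therefore
\[
\frac{\ell\,\sigma^4}{\ell+2}\,\E\big[2\tr(\nabla\Psi\,VC)-|\Psi|_C^2\big]\ge\frac{\ell\,\sigma^4}{\ell+2}\,\big(1-(8q+4)\rho\big)\,\E\bar\xi .
\]
By the power mean inequality,
\[
\bar\xi=\frac{\sum_j\xi_j^{q+1}}{\sum_j\xi_j^q}\ge\Big(\frac1J\sum_j\xi_j^q\Big)^{1/q}\ge J^{-1/q}\max_j\xi_j .
\]
Finally, $\E\xi_j\ge1/\E|B_jb|^2$ by Jensen's inequality.
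\end{proof}

\subsection{Predictive performance}

We can now define $\beta^\star$. The first three steps use the covariates only.
\begin{enumerate}
\item Pool the $N=n+m+1$ covariate vectors in $X$, $Z$ and $x_0$ into an unordered list, and let $\hat\Sigma$ be their second moment matrix. Multiply all of them by $\hat\Sigma^{-1/2}$, and regard the result as a population of size $N$. If $m=\infty$, take instead $N=\infty$, $\hat\Sigma=\Sigma$, and the law of $\Sigma^{-1/2}x$ as the population. The remaining steps are carried out in these coordinates.
\item For $j=1,\dots,p$, solve (\ref{cdef}) for this population with $\nu=j/p$. Let $K^{(j)}$ be the matrix $K_{j/p}$ evaluated at the observed labeled design.
\item Put $C=I-S/N$ and $a_j=\tr(K^{(j)}VC)$. Retain the indices with $a_j\ge p^{-1/4}$, and set $B_j=K^{(j)}/a_j$ for each of them.
\item Form $\Psi$ by (\ref{Psi}) from the retained matrices, with $q=p^{1/8}$. If no index is retained, set $\Psi=0$. Define
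\[
\beta^\star=\hat\beta-\frac{|Y-X\hat\beta|^2}{n-p+2}\,\Psi(\hat\beta),
\]
and predict $x_0^T\beta^\star$.
\end{enumerate}
For finite $m$, the minimizers in Step 2 are chosen as measurable functions of the unordered pool. This is possible because the objective is jointly continuous and its set of minimizers is compact.

\begin{Thm}\label{main}
Assume (\ref{regime}).
\begin{enumerate}
\item[(a)] There is a sequence $\varepsilon_n\to0$ with the following property. For all sufficiently large $n$, for every $P_x$ satisfying Assumption~\ref{A1}, every $\beta\in\R^p$ and every $\sigma>0$,
\[
R(\hat\beta)-R(\beta^\star)\ \ge\ (1-\varepsilon_n)\,\sigma^2\Delta\!\left(\frac{\beta^T\Sigma\beta}{\sigma^2}\right)>0 .
\]
Both $\varepsilon_n$ and the threshold on $n$ depend only on the sequence $(n,m,p)$.
\item[(b)] Let $P_x=N(0,I_p)$, and fix $\sigma>0$ and $\tau\ge0$. Every sequence of predictors $\dot f$, even one that is given $P_x$, $\sigma$ and $\tau$, satisfies
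\[
\limsup_{n\to\infty}\ \inf_{|\beta|=\tau}\big\{R(\hat\beta)-R(\dot f)\big\}\ \le\ \sigma^2\Delta(\tau^2/\sigma^2).
\]
\end{enumerate}
\end{Thm}

\begin{proof}
(a) Suppose first that $m<\infty$, and condition on the unordered pool. The labeled covariates are then a sample without replacement from it. By Assumption~\ref{A1}, almost surely every $n$ vectors of the pool span $\R^p$. So after Step 1 we have a standardized design, with coefficient vector $\beta'=\hat\Sigma^{1/2}\beta$. Note that $\E|\beta'|^2=\tau^2$.

Given the pool and the labeled data, $x_0$ is uniform among the remaining $m+1$ vectors, and $\beta^\star$ does not depend on which of them it is. These vectors have Gram matrix $NI-S=NC$, so $0\preceq C\preceq I$. It follows that
\begin{equation}\label{trans}
R(\hat\beta)-R(\beta^\star)=\frac{N}{m+1}\,\E\,\mathcal G,\qquad
\mathcal G=\E\Big[\,|\hat\beta-\beta'|_C^2-|\beta^\star-\beta'|_C^2\ \Big|\ \text{pool},X\Big].
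\end{equation}
When $m=\infty$ there is no pool to condition on, $C=I$, and (\ref{trans}) holds with the factor $N/(m+1)$ replaced by $1$. The rest of the argument covers both cases.

Given the covariates, $\hat\beta\sim N(\beta',\sigma^2V)$, and the residual sum of squares is an independent $\sigma^2\chi^2_{n-p}$ variable. By Proposition~\ref{kkt}, each retained index satisfies $\|B_jVC\|\le\theta/a_j\le p^{-1/4}$. For large $p$, Proposition~\ref{agg} thus applies with $\rho=p^{-1/4}$ and $J\le p$. It shows that $\mathcal G\ge0$, and that for every retained $j$ and every $s\in[0,1]$,
\[
\frac{\mathcal G}{\kappa_n}\ge\frac{\sigma^4a_j^2}{e_j}\ge2s\sigma^2a_j-s^2e_j,
\qquad e_j=|K^{(j)}\beta'|^2+\sigma^2\tr\big(K^{(j)}VK^{(j)T}\big),
\]
where
\[
\kappa_n=\frac{n-p}{n-p+2}\,\big(1-(8q+4)p^{-1/4}\big)\,p^{-1/q}\to1 .
\]
Since $VS=I$, we have $a_j=\tr(K^{(j)}V)-\tr K^{(j)}/N$. Using $s^2\le s$, we obtain
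\begin{equation}\label{allj}
\frac{\mathcal G}{\kappa_n}\ge s\sigma^2\Big[2\tr(K^{(j)}V)-\tr\big(K^{(j)}VK^{(j)T}\big)-\frac2N\tr K^{(j)}-2p^{-1/4}\Big]-s^2|K^{(j)}\beta'|^2 .
\end{equation}
If $j$ is not retained, the bracket is negative and (\ref{allj}) holds trivially. So (\ref{allj}) holds for every $j$.

Fix $j$ and $s$. We average (\ref{allj}) over the design given the pool, and then over the pool. Proposition~\ref{kkt} gives $\E|\tr K^{(j)}|\le(p\,\E\|K^{(j)}\|_F^2)^{1/2}\le p$. By Propositions~\ref{kkt} and~\ref{slope}, with $t=\tau^2/\sigma^2$,
\begin{equation}\label{averaged}
R(\hat\beta)-R(\beta^\star)\ge\kappa_n\sigma^2\Big\{s\Big[c_*(j/p)-\eta_n-\frac{2p}{N}-2p^{-1/4}\Big]-s^2\,\frac jp\,t\Big\}.
\end{equation}

It remains to choose $j$ and $s$. Fix $t_0>0$, and set
\[
t_1=\min(t,t_0),\qquad s=\min(1,t_0/t),\qquad \nu=-\Delta'(t_1),\qquad j=\lfloor p\nu\rfloor ,
\]
with $s=1$ when $t=0$. Since $\nu\ge-\Delta'(t_0)>0$, we have $j\ge1$ for large $p$. Also $st=t_1$ and $c_*(\nu)-\nu t_1=\Delta(t_1)$. By the uniform continuity of $c_*$, there is a sequence $\eta_n'\to0$, free of $(P_x,\beta,\sigma)$, for which (\ref{averaged}) gives
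\[
R(\hat\beta)-R(\beta^\star)\ge\kappa_n\sigma^2s\big(\Delta(t_1)-\eta_n'\big)\ge\kappa_n\sigma^2\Big(1-\frac{\eta_n'}{\Delta(t_0)}\Big)s\Delta(t_1).
\]
Let $\Lambda=\gamma^2/(1-\gamma)^3$, and recall that $t\Delta(t)$ increases to $\Lambda$. If $t\le t_0$, then $s\Delta(t_1)=\Delta(t)$. If $t>t_0$, then $s\Delta(t_1)=t_0\Delta(t_0)/t\ge\Delta(t)\,t_0\Delta(t_0)/\Lambda$. Consequently,
\[
\liminf_{n\to\infty}\ \inf_{P_x,\beta,\sigma}\ \frac{R(\hat\beta)-R(\beta^\star)}{\sigma^2\Delta(\tau^2/\sigma^2)}\ge\frac{t_0\Delta(t_0)}{\Lambda}.
\]
The estimator does not depend on $t_0$. Letting $t_0\to\infty$ proves (a).

(b) Given the training data, project $\dot f$ onto the linear functions in $L^2(P_x)$. This cannot increase the loss, because the true regression function is linear. Then average the resulting coefficient vector over $Z$, whose law is known. By Jensen's inequality this cannot increase the risk. We are left with an estimator of $\beta$ based on $(X,Y)$, under squared error loss. By the minimax theorem of \citet{Di16} quoted at (\ref{rdef}), its largest risk on the sphere is at least $\sigma^2r(t)-o(1)$. Since $R(\hat\beta)\to\sigma^2\gamma/(1-\gamma)$ and does not depend on $\beta$, the claim follows.
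\end{proof}

Part (a) implies that
\[
R(\beta^\star)\le\sigma^2r(t)+\Big[R(\hat\beta)-\frac{\sigma^2\gamma}{1-\gamma}\Big]+o(\sigma^2).
\]
In words, a departure from Gaussian covariates costs $\beta^\star$ no more than it costs OLS. In particular, suppose that the single number $R(\hat\beta)$ has its Gaussian limit. Then $\beta^\star$ achieves the Gaussian minimax risk in every direction of $\beta$. Since $r(t)<\min\{t,\gamma/(1-\gamma)\}$ for $t>0$, it then improves on both competitors by a nonvanishing amount at every fixed positive signal-to-noise ratio.

\section{Discussion}\label{disc}

\subsection{Summary}

We have shown that the largest improvement over OLS that can be guaranteed for all covariate distributions is asymptotically $\sigma^2\Delta(\tau^2/\sigma^2)$, and that one predictor attains it at all signal and noise levels. The simulations of \citet{YR22} showed that the usefulness of their estimators varies with the tails of the covariates. Theorem~\ref{main} shows that no choice of tails, or of dependence between coordinates, can push the attainable gain below its Gaussian value.

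To see the contribution of the unlabeled data, write $G=\gamma/(1-\gamma)$. For Gaussian covariates, the best linearly equivariant supervised estimator gains $\sigma^2G^2/(G+t)$ in the limit \citep{Di13}. This is smaller than $\sigma^2\Delta(t)$ for every $t>0$, and the ratio of the semi-supervised gain to the supervised one tends to $1/(1-\gamma)$ as $t\to\infty$.

\subsection{Comparison with the null model}

Theorem~\ref{main} guarantees an improvement over both competitors whenever $R(\hat\beta)<R(0)+(1-\varepsilon_n)\sigma^2\Delta(t)$. This includes every situation in which OLS is at least as good as the null model. If the design is so ill-conditioned that $R(\hat\beta)$ is far above $R(0)$, the theorem does not say that $\beta^\star$ beats the null model. Theorem~\ref{both} covers such designs as long as $R(\hat\beta)$ stays bounded, but it requires random coefficients and a known signal-to-noise ratio.

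\subsection{Fewer unlabeled observations}

The condition $m/n\to\infty$ enters in two places: the last term in Proposition~\ref{key}, and the term $2p/N$ in (\ref{averaged}). It is not used to estimate $\Sigma$ consistently, which no sample size would ensure uniformly under Assumption~\ref{A1}. We have not determined the exact distribution-free gain when $m/n$ stays bounded.

\subsection{Rates and computation}

The estimator $\beta^\star$ is designed to establish the limit. The factor $\kappa_n$ approaches $1$ slowly, and we have not given a rate for $\eta_n$. Problem (\ref{cdef}) is convex without the cap, but we do not claim an efficient algorithm for the capped version. The estimator $\beta^R$ of Theorem~\ref{both}, in contrast, is an ordinary ridge fit. Gaussian noise is needed for our upper bounds only in Proposition~\ref{agg}. We leave open whether a simpler adaptive rule attains the same guarantee under general noise.

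\begin{thebibliography}{99}

\bibitem[Azriel et~al.(2022)]{Az22}
Azriel, D., Brown, L.~D., Sklar, M., Berk, R., Buja, A., and Zhao, L. (2022). Semi-supervised linear regression. \emph{Journal of the American Statistical Association}, 117.

\bibitem[Baranchik(1973)]{Ba73}
Baranchik, A.~J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. \emph{Annals of Statistics}, 1, 312--321.

\bibitem[Berger(1976)]{Be76}
Berger, J.~O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Annals of Statistics}, 4, 223--226.

\bibitem[Bhatia(1997)]{Bh97}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Brown(1990)]{Br90}
Brown, L.~D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Annals of Statistics}, 18, 471--493.

\bibitem[Chakrabortty and Cai(2018)]{CC18}
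Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Annals of Statistics}, 46, 1541--1572.

\bibitem[Cheng and Montanari(2024)]{CM24}
Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Annals of Statistics}, 52.

\bibitem[Dicker(2013)]{Di13}
Dicker, L.~H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. \emph{Electronic Journal of Statistics}, 7, 1806--1834.

\bibitem[Dicker(2016)]{Di16}
Dicker, L.~H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 22, 1--37.

\bibitem[Dobriban and Wager(2018)]{DW18}
Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Annals of Statistics}, 46, 247--279.

\bibitem[El~Karoui and K\"osters(2011)]{EK11}
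El~Karoui, N. and K\"osters, H. (2011). Geometric sensitivity of random matrix results: Consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.

\bibitem[Forster and Warmuth(2002)]{FW02}
Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64, 76--102.

\bibitem[George(1986)]{Ge86}
George, E.~I. (1986). Minimax multiple shrinkage estimation. \emph{Annals of Statistics}, 14, 188--205.

\bibitem[James and Stein(1961)]{JS61}
James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium}, 1, 361--379.

\bibitem[Mourtada(2022)]{Mo22}
Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics}, 50. arXiv:1912.10754.

\bibitem[Pathak et~al.(2024)]{PWX24}
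Pathak, R., Wainwright, M.~J., and Xiao, L. (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. \emph{Annals of Statistics}, 52.

\bibitem[Pinsker(1980)]{Pi80}
Pinsker, M.~S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 120--133.

\bibitem[Stein(1981)]{St81}
Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1135--1151.

\bibitem[Tan(2015)]{Tan15}
Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. \emph{Bernoulli}, 21, 574--603.

\bibitem[Tarpey et~al.(2014)]{Ta14}
Tarpey, T., Ogden, R.~T., Petkova, E., and Christensen, R. (2014). A paradoxical result in estimating regression coefficients. \emph{The American Statistician}, 68, 271--276.

\bibitem[Yuval and Rosset(2022)]{YR22}
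Yuval, O. and Rosset, S. (2022). Semi-supervised empirical risk minimization: Using unlabeled data to improve prediction. \emph{Electronic Journal of Statistics}, 16. arXiv:2009.00606.

\bibitem[Yuval and Rosset(2023)]{YR23}
Yuval, O. and Rosset, S. (2023). Mixed semi-supervised generalized-linear-regression with applications to deep-learning and interpolators. arXiv:2302.09526.

\end{thebibliography}

\end{document}
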